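# Interval Privacy with Convex Ranges: Sharp Limits on Individual Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval privacy records a data value as a random range containing it, and measures an individual's privacy by the probability of that range. On the line, intervals cannot both keep this probability above a positive floor and identify the population distribution. We study how high the floor can be when the ranges are convex subsets of $\mathbb R^d$, $d\ge2$, and probabilities are measured under a known continuous positive reference density. For surveys, which ask for the cell of a random partition, identification is possible if and only if the floor is at most $1/3$, whatever the reference density and the dimension. General interval-private mechanisms, in which a respondent chooses at random among overlapping ranges, do strictly better. They can always identify at floor $(d-1)/(2d-1)$, can identify at every floor below $1/2$ under central symmetry, and never identify at floor $1/2$. We also find the minimax uniform risk for a marginal distribution function, over sufficiently small relative perturbations of the reference density on a large cube. At any positive floor below $1/3$, this risk has order $(\log n/n)^{1/5}$ for convex surveys, even adaptive ones, and order $(\log n/n)^{1/3}$ for general convex mechanisms.

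**Index Terms:** coarsening at random, convex partition, identifiability, interval privacy, minimax rate, Radon transform, survey.

## I. Introduction

Many sensitive attributes, such as a home location or a household's income and debt, have more than one coordinate. Suppose that Alice holds such a value and that Bob wants to learn its distribution across a population. Under *interval privacy*, introduced by Ding and Ding [1], Alice gives Bob a random range that contains her value and says nothing more about it. Her protection is the probability of that range, called her individual privacy coverage. A natural promise for Bob to make is that nobody's coverage will fall below a *floor* $\tau$.

Ding and Ding observed that this promise conflicts with Bob's goal [1, Sec. III-C]. If the line is cut into intervals of probability at least $\tau$, no cut falls in the tails, and the distribution there cannot be identified. Their remedy is to give up intervals and join the two tails into one disconnected range. They also ask how a floor as high as $0.6$ could be met [1, Sec. III-D], and they propose regions of a map as ranges for multivariate data [1, Sec. S7.2].

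The multivariate counterpart of an interval is a convex set. This paper asks *how high the floor can be if the ranges are convex and the distribution must remain identifiable*. One might expect the obstruction on the line to persist, since a hyperplane still cannot cut off a remote tail. It does not persist, and the highest possible floor depends on whether Alice uses randomness of her own.

Our contributions are the following. In all of them, $d\ge2$, and the design may use a reference distribution $P_0$ with a continuous positive density on $\mathbb R^d$.

- We show that a survey with convex choices can have floor $\tau$ at $P_0$ and identify every density exactly when $\tau\le1/3$. The threshold depends on neither $P_0$ nor $d$, and it is attained.
- We show that the definition of interval privacy allows strictly more than surveys deliver. With overlapping convex ranges, identification is always possible at floor $(d-1)/(2d-1)$, and indeed slightly above it. For centrally symmetric $P_0$, it is possible exactly when $\tau<1/2$. For every $P_0$, a convex mechanism with floor above $1/2$ carries no information.
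- We show that surveys also lose in the rate of estimation. For a marginal distribution function over a local class around $P_0$, we prove matching upper and lower bounds with exponent $1/5$ for convex surveys and $1/3$ for general convex mechanisms.

**Table I.** Results for convex ranges and centrally symmetric $P_0$. The rates refer to the class in Subsection III-C, with $\eta$ small and $M$ large.

| Floor | Surveys | General mechanisms |
|---|---|---|
| $0<\tau<1/3$ | $(\log n/n)^{1/5}$ | $(\log n/n)^{1/3}$ |
| $\tau=1/3$ | identifiable | $(\log n/n)^{1/3}$ |
| $1/3<\tau<1/2$ | not identifiable | $(\log n/n)^{1/3}$ |
| $\tau=1/2$ | not identifiable | not identifiable |
| $\tau>1/2$ | no information | no information |

Section II gives the definitions and three examples. Section III states the results. Section IV discusses earlier work, and Section V lists what remains open. The proofs are in the Appendix.

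## II. Interval Privacy with a Coverage Floor

### A. Notation

The raw value is $Y=(Y^{(1)},\ldots,Y^{(d)})\in\mathbb R^d$. The reference distribution $P_0$ has a continuous and everywhere positive density $p_0$. We identify sets, and functions, that agree almost everywhere. The open ball of radius $r$ about the origin is $B_r$. The letter $\nu$ always denotes a signed measure with an integrable density $f$. A *sector* is the part of the plane between two rays with a common apex.

The *depth* of an affine subspace is the least probability of a closed half-space containing it. We write $\delta(P_0)$ for the supremum of the depths of the $(d-2)$-dimensional affine subspaces. For $d=2$, this is the largest Tukey depth of a point. Always $\delta(P_0)\le1/2$, with equality if $P_0$ is centrally symmetric.

### B. Mechanisms and Surveys

**Definition 1 (Mechanism).** A mechanism consists of a $\sigma$-finite measure space $(\mathcal Z,\mu)$ and ranges $S_z\subseteq\mathbb R^d$ of positive volume, with $1_{S_z}(y)$ jointly measurable, such that
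$$\int_{\mathcal Z}1_{S_z}(y)\,\mu(dz)=1\quad\text{for almost every }y.\tag{1}$$
A respondent with value $y$ reports $Z$ drawn from $1_{S_z}(y)\mu(dz)$. The mechanism is *convex* if every $S_z$ is convex. It has *floor $\tau$ at $P$* if $P(S_z)\ge\tau$ for $\mu$-almost every $z$. It is *identifying* if distinct absolutely continuous distributions of $Y$ give distinct distributions of $Z$.

*Implication 1:* Given $Z=z$, the posterior of $Y$ is the prior restricted to $S_z$. This is interval privacy as defined in [1, Def. 1]. Conversely, a channel that has this property and a positive floor at $P_0$ is of the above form. Take $\mu$ to be the distribution of $Z$ divided by $P_0(S_z)$.

*Implication 2:* Under $P$, the report has distribution $P(S_z)\mu(dz)$. A floor $\tau$ therefore forces
$$\mu(\mathcal Z)\le1/\tau.\tag{2}$$
Also, a mechanism is identifying if the only $\nu$ that vanishes on $\mu$-almost every range is $\nu=0$.

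*Implication 3:* Some reference distribution is needed to promise a floor, because every proper range is improbable under some density. The ring design of [1] uses one too. A floor $\tau$ at $P_0$ gives a floor $\tau-\varepsilon$ at every $P$ within total variation distance $\varepsilon$. The identifying property does not refer to $P_0$.

**Definition 2 (Survey).** A survey draws a finite or countable partition of $\mathbb R^d$ independently of $Y$, and records the partition and the cell that contains $Y$.

A survey is a mechanism, with $\mu$ given by the law of the partition and counting measure on its cells. The Case-I, Case-II and extended mechanisms of [1] are surveys. So is a sequence of randomly generated questions in which each question depends on the respondent's earlier answers.

### C. Three Simple Examples

**Example 1 (The line).** Let $d=1$, and take any convex mechanism with floor $\tau>0$ at $P_0$. Letting $y\to-\infty$ in (1) and using (2), we see that the ranges unbounded below have total weight one. Each contains the half-line below the $\tau$-quantile. By (1), almost no other range meets that half-line in positive length. Mass can thus be moved freely inside it. The obstruction in [1] therefore applies to all convex mechanisms on the line.

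**Example 2 (Three choices).** In the plane, every point, however remote, is the apex of three convex sectors of probability $1/3$ each (Lemma 3). Translating them slightly keeps their probabilities close to $1/3$. A mixed second derivative of the probability of one sector, taken with respect to its apex, is the density at that apex. So a question can probe the tail while all three choices stay large.

**Example 3 (Three sectors out of eight).** Let $P_0$ be the standard Gaussian distribution in the plane. Bob cuts the plane into eight sectors of $45^\circ$, with a uniform rotation and an apex uniform in a small disc about the origin. Alice privately picks at random one of the three blocks of three consecutive sectors that contain her value, and reports it. The floor tends to $3/8$ as the disc shrinks.

This mechanism is identifying. Suppose that $\nu$ vanishes on almost every block. By continuity it vanishes on all of them, and by (1) its total mass is zero. Three blocks laid end to end cover the plane with one sector repeated, so $\nu$ vanishes on each sector. It then vanishes on the half-planes and quadrants with apex in the disc. Hence $f=0$ on the disc, and Lemma 2 gives $\nu=0$.

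## III. Limits of Convex Mechanisms

Throughout this section, $d\ge2$.

### A. Surveys

**Theorem 1 (Threshold for Surveys).**

(a) There is an identifying convex survey with floor $1/3$ at $P_0$.

(b) There is a distribution $P_1$, whose density is continuous, positive and equal to $p_0$ outside a bounded set, with the following properties. Every one-dimensional marginal of $P_1$ differs from that of $P_0$. Every convex survey with a floor $\tau>1/3$ at $P_0$ has the same distribution of reports under $P_0$ and $P_1$.

**Remark 1 (Interpretation of Theorem 1).** One alternative $P_1$ defeats all surveys in part (b), so adapting the questions to earlier reports does not help. Below $1/3$, identification follows the idea of Example 2. At $1/3$, there is no room to translate a partition, and the proof uses rotation numbers and analytic continuation instead. Geometrically, part (a) says that a density is determined by its integrals over the cells of the convex partitions whose cells all have $P_0$-probability at least $1/3$.

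### B. General Mechanisms

Example 3 already passes the limit for surveys. The next result shows how much further overlapping ranges go.

**Theorem 2 (Threshold for General Mechanisms).**

(a) For every $\tau<\delta(P_0)$, there is an identifying mechanism with floor $\tau$ at $P_0$ whose ranges are intersections of at most three half-spaces. Moreover,
$$\delta(P_0)>\frac{d-1}{2d-1}\ge\frac13 .$$

(b) A convex mechanism with floor $1/2$ at $P_0$ has the same distribution of reports under $P_0$ and the $P_1$ of Theorem 1. If the floor exceeds $1/2$, almost every range is $\mathbb R^d$, and $Z$ is independent of $Y$.

In particular, for centrally symmetric $P_0$, an identifying convex mechanism with floor $\tau$ exists if and only if $\tau<1/2$.

**Remark 2 (A floor of $0.6$).** The selective mechanism of [1, Sec. III-D] meets a high floor by replacing small intervals with the answer "null". This is consistent with part (b), because "null" generally violates the posterior condition that defines interval privacy. For example, let $Y$ and a Case-I anchor be uniform on $[0,1]$, let $\tau=0.6$, and keep eligible reports with probability $\rho>0$. Then
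$$\mathbb P(\text{null}\mid Y=y)=1-\rho\{\min(y,0.4)+\min(1-y,0.4)\},$$
which is positive and not constant.

### C. Rates of Estimation

For $\eta\in(0,1)$ and $M>0$, let $\mathcal P$ be the class of distributions whose densities satisfy
$$|p-p_0|\le\eta\,p_0\,1_{[-M,M]^d}.$$
We estimate the marginal distribution function $F_P(t)=P(Y^{(1)}\le t)$ from $n$ independent respondents. The mechanism for each respondent may depend on all earlier reports. It must be convex and have floor $\tau$ at every $P\in\mathcal P$. Define
$$R_n^{\rm gen}=\inf\ \sup_{P\in\mathcal P}\ \mathbb E_P\sup_t|\hat F(t)-F_P(t)|,$$
where the infimum is over such protocols and all estimators. Define $R_n^{\rm sur}$ in the same way with surveys only. Let $\delta_{12}$ be the value of $\delta$ for the distribution of $(Y^{(1)},Y^{(2)})$ under $P_0$. It exceeds $1/3$, and it equals $1/2$ under central symmetry.

**Theorem 3 (Minimax Rates).** Let $\tau\in(0,1)$. There is $M_0=M_0(P_0,\tau)$ such that the following hold for $M\ge M_0$ as $n\to\infty$.

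(a) If $\tau<(1-\eta)/3$, then $R_n^{\rm sur}\asymp(\log n/n)^{1/5}$.

(b) If $\tau<(1-\eta)\delta_{12}$, then $R_n^{\rm gen}\asymp(\log n/n)^{1/3}$.

The constants depend on $P_0,\tau,\eta$ and $M$. Each rate is attained by a single mechanism that depends on neither $n$ nor earlier reports.

**Remark 3 (Source of the gap).** In a convex survey with a floor, every wall between two cells lies in a hyperplane through the bulk of the distribution. Far out along the first axis, no wall is close to parallel to the level sets of $Y^{(1)}$. Fine changes of $F_P$ there are detected only through corners of cells. A general mechanism can place a wall in the tail and compensate for it elsewhere. It thereby attains the cube-root rate familiar from Case-I data [6], which have no floor.

The compensation is supplied by the following result.

**Proposition 1 (Completion).** Let $P$ have a positive density on $\mathbb R^2$, and let $\tau<\delta(P)$. For every real $g\in C_c^\infty(\mathbb R^2)$, there is a finite nonnegative measure $\lambda$ on half-planes and convex sectors of probability at least $\tau$ such that $g+\int1_S\,\lambda(dS)$ is constant almost everywhere.

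Thus a designer may start from any weighted family of convex sets of probability at least $\tau$ whose indicators add up to a smooth, compactly supported function. After adding $\lambda$ and rescaling, the family becomes part of a mechanism with floor $\tau$.

## IV. Related Literature

*Interval and subset privacy.* The framework, the floor and the obstruction for canonical mechanisms on the line are due to Ding and Ding [1]. They prove consistency for scalar data under a resolvability condition. Wang and Ding [2] treat categorical data and distinguish general designs from those implemented by an independent question.

*Coarsening at random.* Condition (1) is coarsening at random in the sense of [3], [4]. It is known that such mechanisms need not be mixtures of partitions. On finite sets, Gill and Grünwald [5] describe them through uniform multicovers, which are also the building blocks in our proof of Theorem 2. Our results show that, for convex ranges with a floor, this distinction changes both identifiability and the minimax exponent.

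*Learning from convex cells.* Fotakis et al. [7] and Kalavasis et al. [8] estimate a Gaussian mean from the cells of a convex partition, and [8] characterizes identifiability for that problem. Their model is parametric and has no floor. We know of no earlier thresholds or rates for the nonparametric problem studied here.

*Tomography and equipartitions.* Radon inversion and the invisible function in Theorem 1(b) are classical [9]. Lemma 2 is a version, for integrable functions, of known uniqueness results for the interior problem; see Ilmavirta and Mönkkönen [10] and the references there. Its inversion-and-moments proof goes back to Riesz [11]. The constant $(d-1)/(2d-1)$ comes from an equipartition theorem of Bukh, Matoušek and Nivasch [12], who also noted its consequence for depth.

## V. Conclusion and Further Remarks

In two or more dimensions, a coverage floor does not require disconnected ranges. Convex surveys identify the distribution up to floor $1/3$. Randomization by the respondent raises the threshold, to $1/2$ under central symmetry, and improves the rate of estimation.

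Some questions remain open. First, for asymmetric $P_0$ we locate the threshold for general mechanisms only in $[\delta(P_0),1/2]$, an interval of length less than $1/(4d-2)$. Second, we give no rate for surveys at floor exactly $1/3$, or for classes with unknown tails. Third, our proofs use full support. On a bounded planar domain, the existence of invisible functions depends on the shape of the domain [13].

## Appendix

### Auxiliary Lemmas

We identify $\mathbb R^2$ with $\mathbb C$ when convenient. For a unit vector $u$, let $H(u,t)=\{y:u\cdot y\le t\}$.

**Lemma 1.** Let $g\in C_c^\infty(\mathbb R^2)$ be real.

(a) If $C$ is the cone spanned by vectors $a,b$ with $|\det(a,b)|=1$, then
$$g(y)=\int\partial_a\partial_bg(x)\,1_{x+C}(y)\,dx.\tag{3}$$

(b) There is a continuous real function $w_g$, linear in $g$, such that
$$g(y)=-\int_{S^1}\int_{\mathbb R}w_g(u,t)\,1_{H(u,t)}(y)\,dt\,du.\tag{4}$$
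Whenever the line $\{u\cdot y=t\}$ misses the support of $g$,
$$w_g(u,t)=\frac1{2\pi^2}\int\frac{g(y)}{(t-u\cdot y)^3}\,dy.\tag{5}$$
In particular, $t^3w_g$ is bounded and $w_g$ is integrable.

*Proof.* For (a), substitute $x=y-ra-sb$ and integrate over $r,s\ge0$.

For (b), Fourier inversion in polar coordinates gives
$$g(y)=\int_{S^1}k(u,u\cdot y)\,du,\qquad k(u,t)=\frac1{8\pi^2}\int_{\mathbb R}|r|\,\hat g(ru)\,e^{irt}\,dr.$$
Away from zero, the inverse Fourier transform of $|r|$ is $-1/(\pi t^2)$. So $k(u,t)=-(4\pi^2)^{-1}\int g(y)(t-u\cdot y)^{-2}dy$ when the line misses the support. Set $w_g=\partial_tk$ and use $k(u,s)=-\int_s^\infty w_g(u,t)\,dt$. ∎

**Lemma 2.** Let $V\subseteq\mathbb R^2$ be open and nonempty. Suppose that $\nu$ vanishes on every half-plane whose boundary meets $V$. Then $f$ agrees almost everywhere on $V$ with a real analytic function. If also $f=0$ on $V$, then $\nu=0$.

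*Proof.* Move any given point of $V$ to the origin, and take $\rho$ with $B_{2\rho}\subseteq V$. Integrate (4) against $\nu$ for arbitrary $g\in C_c^\infty(B_\rho)$. Only $|t|\ge2\rho$ contributes, so (5) gives
$$f(y)=-\frac1{2\pi^2}\int_{S^1}\int_{|t|\ge2\rho}\frac{\nu(H(u,t))}{(t-u\cdot y)^3}\,dt\,du$$
for almost every $y\in B_\rho$. The numerator is bounded, so the right side is analytic on $B_\rho$.

Now suppose that $f=0$ on $V$. Since $\int_{S^1}u\,1\{u\cdot(y-x)\ge0\}\,du=2(y-x)/|y-x|$, we have for $x\in B_\rho$
$$0=\int\frac{y-x}{|y-x|}\,\nu(dy)=\int\frac y{|y|}\Big(1-\frac xy\Big)^{1/2}\Big(1-\frac{\bar x}{\bar y}\Big)^{-1/2}\nu(dy).$$
Both binomial series converge uniformly for $|y|\ge2\rho$, and none of their coefficients is zero. Hence $\int(y/|y|)\,y^{-j}\bar y^{-k}\,\nu(dy)=0$ for all $j,k\ge0$. The image of the measure $(y/|y|)\nu$ under $y\mapsto1/y$ thus has compact support and zero moments. It is zero, and so is $\nu$. ∎

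For a planar distribution with a positive density $p$, define
$$m_x(\theta)=\int_0^\theta\!\int_0^\infty p(x+re^{i\phi})\,r\,dr\,d\phi,\qquad T_x(\theta)=m_x^{-1}\big(m_x(\theta)+\tfrac13\big).\tag{6}$$
These are increasing homeomorphisms of $\mathbb R$, jointly continuous in $(x,\theta)$. They satisfy $m_x(\theta+2\pi)=m_x(\theta)+1$ and $T_x^3(\theta)=\theta+2\pi$. The rays from $x$ in directions $\theta$, $T_x\theta$ and $T_x^2\theta$ bound three sectors of probability $1/3$.

**Lemma 3.** Let $P$ have a positive density on $\mathbb R^d$, $d\ge2$.

(a) $\delta(P)>(d-1)/(2d-1)$.

(b) If $d=2$, every point $x$ is the apex of a partition into three convex sectors of probability $1/3$.

*Proof.* (a) By [12, Thm. 1.7], every absolutely continuous distribution on $\mathbb R^d$ is divided into $4d-2$ equal parts by some $2d-1$ hyperplanes through a common $(d-2)$-dimensional affine subspace. A half-space whose boundary contains this subspace contains $2d-2$ whole parts and a further set of positive volume. Its probability therefore exceeds $(d-1)/(2d-1)$. The minimum over these half-spaces is attained, by compactness.

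(b) The open sets $E_k=\{\theta:T_x^{k+1}\theta-T_x^k\theta>\pi\}$, $k=0,1,2$, are disjoint, because the three angles add up to $2\pi$. If they covered $\mathbb R$, one of them would equal $\mathbb R$ by connectedness. Since $E_k=T_x^{-k}E_0$, all three would, which is impossible. Any $\theta$ outside their union gives the required partition. ∎

**Lemma 4.** Consider a family of mechanisms, each with finitely many ranges, all of positive weight. If only $\nu=0$ vanishes on all their ranges, then some countable mixture of them is identifying.

*Proof.* The ranges form a separable space under the distance $P_0(S\triangle S')$. For each $\nu$, the map $S\mapsto\nu(S)$ is continuous in this distance, since $\nu\ll P_0$. Choose countably many members whose ranges are dense. Use each with positive probability, and record which one was used. ∎

### Proof of Theorem 1

*Part (a).* Suppose that $\nu$ vanishes on the cells of every convex partition whose cells have $P_0$-probability at least $1/3$. By Lemma 4, it suffices to show that $\nu=0$.

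Convex partitions of the plane pull back to convex partitions under any linear map of $\mathbb R^d$ onto $\mathbb R^2$. If all such images of $\nu$ vanish, so does its Fourier transform. We may therefore assume that $d=2$, provided we use only the positivity of the density.

Let $V$ be the set of points of depth greater than $1/3$. It is nonempty by Lemma 3(a). It is open and bounded, because depth is continuous and tends to zero at infinity. It is convex, because a half-plane containing a point of a segment contains one of its endpoints. Every line through $\bar V$ gives a permitted two-cell partition. By Lemma 2, $f$ is analytic on $V$.

For $x\in\bar V$ we have $T_x(\theta)\le\theta+\pi$ for all $\theta$. So all the three-sector partitions given by (6) are convex. Define $\Phi_x$ like $m_x$, with $f$ in place of $p$. It is continuous, and our assumption gives
$$\Phi_x(\theta+\pi)=\Phi_x(\theta),\qquad\Phi_x(T_x\theta)=\Phi_x(\theta).$$
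Thus $\Phi_x$ is invariant under $G_x=T_x-\pi$, which is the lift of an orientation-preserving homeomorphism of the circle.

We use two classical facts about the rotation number $r(x)=\lim_kG_x^k(0)/(2\pi k)$ [14, Ch. 11]. It is continuous in the lift for the uniform norm. When it is irrational, all orbits on the circle have the same limit set.

The second fact shows that if $r(x)$ is irrational, the continuous invariant function $\Phi_x$ is constant. At such a point $x$,
$$\Psi(x):=\int\frac{y-x}{\bar y-\bar x}\,\nu(dy)=\int_0^{2\pi}e^{2i\theta}\,d\Phi_x(\theta)=0.\tag{7}$$

The function $\Psi$ is the convolution of $f$ with $z/\bar z$, and it is continuous. Let $\partial=(\partial_1-i\partial_2)/2$. As distributions, $\partial(z/\bar z)=1/\bar z$, and $\partial(1/\bar z)$ is $\pi$ times the unit mass at zero. Hence
$$\partial^2\Psi=\pi f.\tag{8}$$
A solution of an elliptic equation with constant coefficients is analytic wherever the right side is [15, Sec. 8.6]. So $\Psi$ is analytic on $V$.

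For $x\in V$, we have $G_x(\theta)<\theta$ for all $\theta$, so $r(x)<0$. For $x\in\partial V$, some half-plane through $x$ has probability exactly $1/3$. Then $G_x$ has a fixed point, and $r(x)=0$.

Fix $x_0\in V$ and a segment from $x_0$ to $\partial V$. Along it, $r$ takes uncountably many irrational values. By (7), $\Psi$ has uncountably many zeros on the part of the segment inside $V$, so by analyticity it vanishes there. These segments cover $V$. Now (8) gives $f=0$ on $V$, and Lemma 2 gives $\nu=0$.

*Part (b).* Choose $R$ with $P_0(B_R)>2/3$. Every hyperplane with probability at least $1/3$ on both sides meets $B_R$.

Take a nonzero, real, even $\gamma\in C_c^\infty(\mathbb R)$ that vanishes on $[-R,R]$ and has integral zero. The function
$$\xi\mapsto\int\gamma(t)\cos\big(t\sqrt{\xi\cdot\xi}\,\big)\,dt$$
is entire of exponential type on $\mathbb C^d$ and decreases rapidly on $\mathbb R^d$. By the Paley–Wiener theorem, it is the Fourier transform of a real radial function $f\in C_c^\infty(\mathbb R^d)$. Every one-dimensional marginal of $f$ equals $\gamma$.

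Since $\int_{-\infty}^t\gamma=0$ for $|t|\le R$, the function $f$ has integral zero over every half-space whose boundary meets $B_R$. Let $p_1=p_0+\varepsilon f$, with $\varepsilon>0$ small enough that $p_1$ is positive.

If the floor exceeds $1/3$, almost every partition has at most two cells. Two convex cells that partition $\mathbb R^d$ are complementary half-spaces, and their common boundary meets $B_R$. Hence $P_0$ and $P_1$ agree on almost every range. ∎

### Proof of Theorem 2

*Part (a).* The bound on $\delta(P_0)$ is Lemma 3(a). For the construction, call a set *large* if it is an intersection of at most three half-spaces and has probability at least $\tau$. Call it *usable* if it belongs to a finite list of large sets, with repetitions allowed, whose indicators add up to a constant. Each such list defines a mechanism with floor $\tau$: report a uniformly chosen member that contains $Y$.

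By Lemma 4, it suffices to show that any $\nu$ vanishing on all usable sets is zero. We use the following rule.

> If $S_1,\ldots,S_k$ are large, and $\sum_i1_{S_i}$ is a constant plus an integer combination of indicators of usable sets, then every $S_i$ is usable.

To see this, move the terms with negative coefficients to the left side. For each term remaining on the right, add the other members of its list to both sides. The right side becomes constant.

Choose affine coordinates in which $\{y_1=y_2=0\}$ has depth greater than $\tau$. If $d>3$, every linear functional factors through a surjection $y\mapsto(y_1,y_2,\ell(y))$ onto $\mathbb R^3$. Such a map preserves this depth, and usable sets pull back to usable sets. By the Fourier transform, it suffices to treat $d=2$ and $d=3$, using only the positivity of the density.

*The case $d=2$.* Let $V$ be the open set of points of depth greater than $\tau$, and fix $x\in V$. Let $H_\theta$ be the half-plane through $x$ with outer normal $e^{i\theta}$. It is usable, since its complement is large. For $\theta_0<\cdots<\theta_N=\theta_0+\pi$,
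$$\sum_{j=1}^N1_{H_{\theta_{j-1}}\cap H_{\theta_j}}=\sum_{j=1}^{N-1}1_{H_{\theta_j}}.\tag{9}$$
Indeed, for almost every $y$, the sequence $1_{H_{\theta_j}}(y)$ is monotone in $j$, and its end terms differ.

When the steps are small, all the intersections in (9) are large. By the rule, $H_\theta\cap H_{\theta'}$ is usable whenever $|\theta-\theta'|$ is small. So $\nu$ vanishes on the thin sectors $H_\theta\setminus H_{\theta'}$, and hence on all sectors with apex in $V$. Taking quadrants shows that $f=0$ on $V$. Lemma 2 gives $\nu=0$.

*The case $d=3$.* We first show that $f$ vanishes near any point $y_0$ of any line $L$ of depth greater than $\tau$.

Let $\Gamma$ be the great circle of unit vectors orthogonal to $L$. By continuity and compactness, there is a small $\varepsilon>0$ with the following property. The intersection of three half-spaces is large whenever their boundaries pass through a point $y$ with $|y-y_0|<\varepsilon$ and their outer normals lie within $\varepsilon$ of one point of $\Gamma$.

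Take three distinct points of $\Gamma$ within $\varepsilon/4$ of each other, and move one slightly off $\Gamma$. This gives linearly independent unit vectors $v_1,v_2,v_3$, within $\varepsilon/2$ of each other, such that the great circle through any two stays within $\varepsilon/2$ of $\Gamma$.

For $|y-y_0|<\varepsilon$, let $H_i=\{y':v_i\cdot y'\le v_i\cdot y\}$. Each $H_i$ is usable. Applying (9) along the great circle through $v_i$ and $v_j$, with steps below $\varepsilon/2$, shows that $H_i\cap H_j$ is usable. By inclusion–exclusion,
$$1_{H_1\cap H_2\cap H_3}+1_{H_1^c\cap H_2^c\cap H_3^c}=1-\sum_i1_{H_i}+\sum_{i<j}1_{H_i\cap H_j}.$$
Both sets on the left are large, so they are usable. Thus the distribution function of $\nu$ in the coordinates $(v_i\cdot y)_{i\le3}$ vanishes near $y_0$, and so does $f$.

Now write $y=(x,s)\in\mathbb R^2\times\mathbb R$. For some $c>0$, all lines $\{(b+sa,s):s\in\mathbb R\}$ with $|a|,|b|<c$ have depth greater than $\tau$. Therefore
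$$f(x,s)=0\quad\text{when }|x|<c(1+|s|).\tag{10}$$
The case $d=2$, applied to the projection $(x,s)\mapsto x-sa$, gives
$$\iint\phi(x-sa)f(x,s)\,dx\,ds=0\qquad\text{for }|a|<c,\ \phi\in C_c^\infty(\mathbb R^2).$$

By (10), for $|a|\le c/2$ we have $|s|\le|x|/c$ and $|x-sa|\ge|x|/2$ wherever $f\ne0$. So the integrand is supported in a fixed compact set, and we may differentiate $k$ times at $a=0$. This shows that all distributional derivatives of order $k$ of the locally integrable function
$$g_k(x)=\int s^kf(x,s)\,ds$$
are zero. Hence $g_k$ is a polynomial. It vanishes for $|x|<c$ by (10), so it is zero. For almost every $x$, the function $f(x,\cdot)$ thus has compact support and zero moments. We conclude that $f=0$.

*Part (b).* Let $\mu'$ be the restriction of $\mu$ to the ranges other than $\mathbb R^d$. It is finite by (2), and $\int1_{S_z}\,\mu'(dz)$ is a constant $c$ by (1).

For a convex set $S$, the fraction of $B_r$ that it occupies converges as $r\to\infty$. The limit $\alpha(S)$ is the fraction of $B_1$ occupied by the recession cone of $\bar S$, because $(\bar S-x_0)/r$ decreases to that cone for any $x_0\in\bar S$. If $S\ne\mathbb R^d$, then $\alpha(S)\le1/2$. Equality forces the cone, and hence $S$, to be a half-space.

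Average the constant $c$ first under $P_0$ and then over large balls. This gives
$$\tau\,\mu'(\mathcal Z)\le\int P_0(S_z)\,\mu'(dz)=c=\int\alpha(S_z)\,\mu'(dz)\le\tfrac12\,\mu'(\mathcal Z).$$
If $\tau>1/2$, then $\mu'=0$. If $\tau=1/2$, then $\mu'$-almost every range is a half-space of probability $1/2$, on which $P_0$ and $P_1$ agree. ∎

### Proof of Proposition 1

Place the origin at a point of depth greater than $\tau$. Choose $N$ large and $\rho$ small, so that every sector of angle $\pi-\pi/N$ with apex in $\bar B_{2\rho}$ has probability at least $\tau$. Every half-plane meeting $\bar B_{2\rho}$ then has probability at least $\tau$ too.

Take a nonzero $\chi\in C_c^\infty(B_\rho)$ with $\chi\ge0$. By (5), $t^3w_\chi(u,t)$ is bounded below by a positive constant for $|t|\ge2\rho$, while $t^3w_g$ is bounded. After multiplying $\chi$ by a large constant, $w=w_{g+\chi}$ has the sign of $t$ for $|t|\ge2\rho$.

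Give $H(u,t)$ the weight $w_+\,dt\,du$, and give its complement the weight $w_-\,dt\,du$. Every half-plane with positive weight meets $\bar B_{2\rho}$. By (4), the weighted indicators add up to a constant minus $(g+\chi)$.

It remains to add $\chi$ back. Let $C_0,\ldots,C_{2N-1}$ be the rotations, through multiples of $\pi/N$, of a sector with apex zero and angle $\pi-\pi/N$. Their indicators add up to $N-1$. Let $v=\partial_a\partial_b\chi$, where $a,b$ span $C_0$ as in (3).

Give $x+C_0$ the weight $v_+(x)\,dx$, and give each $x+C_j$ with $j\ge1$ the weight $v_-(x)\,dx$. By (3), these weighted indicators add up to $\chi$ plus a constant. The two families together form $\lambda$. ∎

### Proof of Theorem 3

Below, $C$ denotes constants that do not depend on $n$ or $h$.

*Upper bounds.* We use only the first two coordinates and work in the plane. Put $\tau'=\tau/(1-\eta)$. A floor $\tau'$ at $P_0$ gives a floor $\tau$ throughout $\mathcal P$. The planar image $\nu$ of $P-P_0$ has a uniformly bounded density supported in $K=[-M,M]^2$. So $\Delta=F_P-F_{P_0}$ is uniformly Lipschitz and vanishes outside $[-M,M]$. It suffices to estimate $\Delta$ on a grid of mesh of order $h$, and then interpolate at a cost of $O(h)$.

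Consider $O(1/h)$ statistics of one report, each bounded by $B$ and with second moment at most $v$. By Bernstein's inequality, the expected largest deviation of their sample means is
$$O\Big(\sqrt{v\log(1/h)/n}+B\log(1/h)/n\Big).\tag{11}$$

*Upper bound in (a).* For each $x\in K$, take the partition of Lemma 3(b). Since $\tau'<1/3$, it keeps floor $\tau'$ when its apex is translated within a small open disc about $x$. Choose finitely many such discs $V_1,\ldots,V_J$ covering $K$, and functions $\chi_k\in C_c^\infty(V_k)$ whose sum is one on $K$. The $k$th partition has a sector of angle less than $\pi$. Let its cone $C_k$ be spanned by $a_k,b_k$ as in (3).

The survey draws $k$ uniformly, draws $X$ uniformly in $V_k$, and presents the $k$th partition with apex $X$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Let $\phi_t(y)=\phi((y_1-t)/h)$, and define the observable statistic
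$$\xi_t=J\,|V_k|\;\partial_{a_k}\partial_{b_k}(\chi_k\phi_t)(X)\;1_{X+C_k}(Y).$$
By (3),
$$\mathbb E_P\xi_t-\mathbb E_{P_0}\xi_t=\int\phi_t\,d\nu=\Delta(t)+O(h).$$
Also, $|\xi_t|\le C\big(1+h^{-2}1\{t\le X^{(1)}\le t+h\}\big)$. So (11) applies with $B=Ch^{-2}$ and $v=Ch^{-3}$. Estimating $\Delta(t)$ by the sample mean of $\xi_t-\mathbb E_{P_0}\xi_t$, with $h=(\log n/n)^{1/5}$, gives risk $O(h)$.

*Upper bound in (b).* Let $t_0$ be the median of $Y^{(1)}$ under $P_0$. Since $\tau'<1/2$, there are $\varepsilon>0$ and $\Lambda>M+|t_0|$ such that both
$$[-\Lambda,t_0-\varepsilon]\times[-\Lambda,\Lambda]\quad\text{and}\quad[t_0+\varepsilon,\Lambda]\times[-\Lambda,\Lambda]$$
have $P_0$-probability at least $\tau'$.

A random *left rectangle* is $[-\Lambda_1,U]\times[-\Lambda_2,\Lambda_3]$, where the four variables are independent with densities in $C_c^\infty$. Each $\Lambda_i$ is at least $\Lambda$. The anchor $U$ is at least $t_0-\varepsilon$, and its density is positive on $[t_0,\Lambda]$. A *right rectangle* is $[U,\Lambda_1]\times[-\Lambda_2,\Lambda_3]$, where now $U\le t_0+\varepsilon$ has a density that is positive on $[-\Lambda,t_0]$.

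Let $g(y)$ be the sum of the probabilities that the two rectangles contain $y$. Then $g\in C_c^\infty(\mathbb R^2)$. Since $\tau'<\delta_{12}$, Proposition 1 applies. Add its measure $\lambda$ to the laws of the two rectangles, and rescale so that (1) holds. The result is a convex mechanism $\mu$ with floor $\tau'$ at $P_0$.

A left rectangle has $\nu$-measure $\Delta(U)$. Divide $[t_0,\Lambda]$ into intervals $I$ of length of order $h$. Let $E_I$ be the event that a left rectangle with $U\in I$ is reported. Then $\mu(E_I)\asymp h$. For $\xi_I=1_{E_I}/\mu(E_I)$, the difference $\mathbb E_P\xi_I-\mathbb E_{P_0}\xi_I$ is a weighted average of $\Delta$ over $I$. Right rectangles, whose $\nu$-measure is $-\Delta(U)$, handle $[-\Lambda,t_0]$ in the same way.

Now (11) applies with $B,v\le C/h$. Taking $h=(\log n/n)^{1/3}$ gives risk $O(h)$.

*Lower bounds.* Choose $R$ with $P_0(B_R)>1-\tau$. Set
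$$b=2R+\sqrt d,\qquad M_0=b+1,\qquad W=[b,b+1]\times[-1,1]^{d-1}.$$
Divide $[b,b+1]$ into intervals $I_1,\ldots,I_N$ of length $h=1/N$. Let $\psi_j$ be the Legendre polynomial of degree $d$, transported affinely to $I_j$ and set to zero elsewhere. Thus $|\psi_j|\le1$, and $\psi_j$ is orthogonal to the polynomials of degree less than $d$.

With $\kappa=\eta\min_Wp_0$, define
$$p_\sigma(y)=p_0(y)+\kappa\,1_W(y)\sum_{j=1}^N\sigma_j\psi_j(y_1),\qquad\sigma\in\{0,1\}^N.$$
These densities belong to $\mathcal P$. Any two of their marginal distribution functions are at uniform distance $c_1h$, for a constant $c_1>0$.

For a closed convex set $S$, let $A(t)$ be the $(d-1)$-dimensional volume of the section of $S\cap W$ at $y_1=t$. Put $\beta_j(S)=\int\psi_jA$. Since $\psi_j$ has integral zero, $|\beta_j(S)|$ is at most $h$ times the oscillation of $A$ on $I_j$. We claim that
$$\sum_{j=1}^N\beta_j(S)^2\le Ch^{2q},\tag{12}$$
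with $q=1$ for every convex set, and with $q=2$ for every cell of a convex partition that has floor $\tau$ at $P_0$.

By the Brunn–Minkowski inequality, $A^{1/(d-1)}$ is concave on its support. So $A$ is unimodal with values in $[0,2^{d-1}]$, and its oscillations add up to at most $2^d$. This proves (12) for $q=1$.

For $q=2$, note that the partition has at most $1/\tau$ cells. Separate $S$ from each other cell by a hyperplane. Up to a null set, $S$ is the intersection of the resulting half-spaces. Each of these hyperplanes has probability at least $\tau$ on both sides, so it meets $B_R$. If it also meets $W$, its normal $(u_1,u')$ satisfies
$$|u_1|(b-R)\le|u'|(R+\sqrt d),\quad\text{that is,}\quad|u_1|\le|u'|.$$
The sections of its half-space at $t$ and $t'$ then differ by a slab of width at most $|t-t'|$. A hyperplane that misses $W$ leaves all of $W$ on one side. Hence $A$ is Lipschitz on $[b,b+1]$, with a constant depending only on $d$ and $\tau$. It follows that $|\beta_j(S)|\le Ch^2$.

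Furthermore, $S\cap W$ is a polytope with at most $2d+1/\tau$ facets, and therefore with a bounded number of vertices. Between consecutive first coordinates of vertices, its sections are Minkowski combinations of the two end sections. There $A$ is a polynomial of degree at most $d-1$, and beyond the extreme vertices it is zero. So $\beta_j(S)=0$ unless $I_j$ contains the first coordinate of a vertex. Only boundedly many terms in (12) are nonzero, which proves the claim.

Now fix a protocol, with $q=2$ if it uses only surveys and $q=1$ otherwise. Let $\mathbb P_\sigma$ be the distribution of all reports under $p_\sigma$, and let $\sigma^j$ be $\sigma$ with its $j$th entry flipped. Given the past, the Kullback–Leibler divergence of one report between $\sigma$ and $\sigma^j$ is at most the chi-square divergence
$$\int\frac{\kappa^2\beta_j(S_z)^2}{P_{\sigma^j}(S_z)}\,\mu(dz).$$
The denominator is at least $\tau$. By (2), (12) and the chain rule, the divergences $D_{\sigma,j}=\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})$ satisfy
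$$\frac1N\sum_{j=1}^ND_{\sigma,j}\le Cnh^{2q+1}\quad\text{for every }\sigma.\tag{13}$$

Suppose that some estimator has risk at most $c_1h/4$. By Markov's inequality, choosing the nearest marginal gives $\hat\sigma$ with $\mathbb P_\sigma(\hat\sigma=\sigma)\ge1/2$ for all $\sigma$. Data processing for the event $\{\hat\sigma=\sigma\}$ gives
$$D_{\sigma,j}\ge\tfrac12\log\frac1{\mathbb P_{\sigma^j}(\hat\sigma=\sigma)}-\log2.$$
Equivalently, $\mathbb P_{\sigma^j}(\hat\sigma=\sigma)\ge\frac14e^{-2D_{\sigma,j}}$.

Sum this over $\sigma$ and $j$. Under any fixed hypothesis, the events in the sum are disjoint errors, with total probability at most $1/2$. Jensen's inequality and (13) therefore give
$$\frac12\ge2^{-N}\sum_{\sigma,j}\mathbb P_{\sigma^j}(\hat\sigma=\sigma)\ge\frac N4\exp\big(-2CnN^{-(2q+1)}\big).$$
This is false for large $n$ if $N=\lceil C'(n/\log n)^{1/(2q+1)}\rceil$ with $C'$ a sufficiently large constant. So the risk exceeds $c_1/(4N)$ for this $N$. Taking $q=2$ and $q=1$ proves the lower bounds in (a) and (b). ∎
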